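# An Elementary Approach to Generalization Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the margin bounds of Liao, Urtasun and Zemel (2021) for graph convolutional networks (GCNs) and message passing graph neural networks (MPGNNs). A greedy procedure approximates each weight matrix in spectral norm by a short sum of rank-one matrices from a fixed finite set. Hoeffding's inequality and one union bound over these sums then give both results. The proof uses no PAC-Bayes theorem, random perturbation or matrix concentration inequality, and a single perturbation lemma serves both architectures. The resulting bounds have explicit constants and omit the original logarithmic factors in width, depth and sample size.

## 1 Introduction

Graph neural networks (GNNs) classify a graph by repeatedly mixing the features of neighboring nodes through shared weight matrices. Liao et al. (2021) bounded the generalization gap of two standard families, GCNs (Kipf & Welling, 2017) and MPGNNs (Dai et al., 2016), in terms of the margin and the norms of the weights. Their bounds hold for all weights at once and do not depend on the number of nodes.

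Their proof follows the PAC-Bayes analysis of Neyshabur et al. (2018). It adds Gaussian noise to the weights and controls the noise with a random matrix inequality. It then conditions the posterior on the output changing little, and estimates the resulting KL divergence. Later refinements (Ju et al., 2023; Sun & Lin, 2024; Yi, 2026; Liang et al., 2026) are also PAC-Bayesian. For ordinary ReLU networks, Arora et al. (2018) showed that compression gives a shorter argument, up to unspecified logarithmic factors. Can counting alone give the full GNN theorems, including the one for non-homogeneous networks?

We show that it can. For GCNs we obtain the original bound without its logarithmic factors and, as in Sun & Lin (2024), without its degree factor. For MPGNNs we obtain the original bound without its logarithmic factors. The critical case, which Liao et al. prove separately, follows from the same argument.

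The proof has two ingredients. First, if a matrix has spectral norm above $\epsilon$, then subtracting one of $9^h$ fixed rank-one matrices, scaled by $\epsilon/4$, lowers its squared Frobenius norm by at least $\epsilon^2/16$. Here $h$ is the width. A matrix $W$ can therefore be described to spectral accuracy $\epsilon$ with about $h\|W\|_F^2/\epsilon^2$ bits, which is the complexity term we need. Second, in a GNN the *relative* error bound for a weight perturbation grows only at multiplications by a weight matrix. This replaces the separate error recursions for the two models.

Section 2 gives the setting and the counting tools. Section 3 states the bounds and compares them with earlier work, and Section 4 discusses their scope. The appendix contains complete proofs.

## 2 Background

### 2.1 Analysis Setup

A sample $z=(A,X,y)$ consists of the adjacency matrix $A$ of a graph on $n$ nodes, node features $X\in\mathbb R^{n\times h_0}$, and a label $y\in\{1,\dots,K\}$. We write $|\cdot|_2$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For weights $w=(W_1,\dots,W_p)$, put
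$$|w|_2^2=\sum_{i=1}^p\|W_i\|_F^2,\qquad \zeta=\min_i\|W_i\|_2 .$$
The assumptions are those of Liao et al. (2021).

- **A1.** The training set $S$ consists of $m$ independent samples from a distribution $\mathcal D$.
- **A2.** Each weight matrix has a fixed shape, with at most $h$ rows and $h$ columns.
- **A3.** Each row of $X$ has Euclidean norm at most $B$, where $B>0$.
- **A4.** The graphs are simple and undirected, with maximum degree at most $d-1$.

Throughout, $\delta\in(0,1)$ and the depth is $l\ge2$.

### 2.2 Graph Neural Networks

**GCNs.** Let $D$ be the degree matrix of $I+A$, and let $\tilde L=D^{-1/2}(I+A)D^{-1/2}$. There are $p=l$ weight matrices. Starting from $H_0=X$, set
$$H_k=\mathrm{ReLU}(\tilde LH_{k-1}W_k)\quad(1\le k<l),\qquad f_w(X,A)=\tfrac1n\mathbf 1_nH_{l-1}W_l,$$
where $\mathbf 1_n$ is the all-ones row vector.

**MPGNNs.** There are $p=3$ weight matrices. Starting from $H_0=0$, set
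$$H_k=\phi\big(XW_1+\rho(A\,g(H_{k-1}))\,W_2\big)\quad(1\le k<l),\qquad f_w(X,A)=\tfrac1n\mathbf 1_nH_{l-1}W_3 .$$
The maps $\phi,\rho,g$ act row by row, fix $0$, and have Euclidean Lipschitz constants $C_\phi,C_\rho,C_g$. Define
$$\mathcal C=C_\phi C_\rho C_g\|W_2\|_2,\qquad \lambda=\|W_1\|_2\|W_3\|_2,\qquad \xi=C_\phi\sum_{k=0}^{l-2}(d\mathcal C)^k .$$
Liao et al. call the readout matrix $W_l$ and write the aggregation with incidence matrices, as $C_{\rm in}\,g(C_{\rm out}^\top H)$. This equals $A\,g(H)$, because $C_{\rm out}^\top$ only copies rows and $C_{\rm in}C_{\rm out}^\top=A$.

**Margin loss.** The margin of $w$ on $z$ is
$$M_w(z)=f_w(X,A)[y]-\max_{y'\ne y}f_w(X,A)[y'].$$
Let $L_{\mathcal D,\gamma}(f_w)$ be the probability under $\mathcal D$ that $M_w(z)\le\gamma$. Let $L_{S,\gamma}(f_w)$ be the frequency of this event in $S$.

### 2.3 Counting Analysis

We quote only one result.

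**Hoeffding's inequality** (Hoeffding, 1963). *Fix an event and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the probability of the event is at most its frequency in $m$ independent trials plus $\sqrt{\log(1/\alpha)/(2m)}$.*

To apply it to all weights at once, we round the weights to a countable set.

**Lemma 2.1 (Greedy Rounding).** *For each matrix shape with at most $h$ rows and columns, there is a set $\mathcal E$ of at most $9^h$ matrices with the following property. For every $W$ of that shape and every $\epsilon>0$, there is a possibly empty sequence $E_1,\dots,E_t\in\mathcal E$ with*
$$\Big\|W-\frac\epsilon4\sum_{s=1}^tE_s\Big\|_2\le\epsilon,\qquad t\le\frac{16\|W\|_F^2}{\epsilon^2}.$$

Call $w$ **$(\epsilon,\gamma)$-stable** if $|f_{w'}(X,A)-f_w(X,A)|_2\le\gamma/4$ for all inputs satisfying A3–A4 and all $w'$ with $\max_i\|W_i'-W_i\|_2\le\epsilon$. Rounding a stable network moves every margin by at most $\gamma/2$. A union bound over rounded networks therefore controls the original network too.

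**Lemma 2.2 (Stable Networks Generalize).** *Fix positive numbers $\epsilon_j,\gamma_j$ for $j=1,2,\dots$. With probability at least $1-\delta$, for every $j$ and every $(\epsilon_j,\gamma_j)$-stable $w$,*
$$L_{\mathcal D,0}(f_w)\le L_{S,\gamma_j}(f_w)+\sqrt{\frac{48h|w|_2^2/\epsilon_j^2+p+j+\log(1/\delta)}{2m}} .$$

## 3 Generalization Bounds

It remains to find the accuracy at which a GNN is stable. Define
$$R(w)=B\prod_{i=1}^l\|W_i\|_2\ \ \text{for a GCN},\qquad R(w)=B\lambda\xi\ \ \text{for an MPGNN}.$$

**Lemma 3.1 (Perturbation Bound).** *For either model and any $\gamma>0$:*

1. *If $R(w)\le\gamma/2$, then $L_{S,\gamma}(f_w)=1$.*
2. *If $j\ge1$, $R(w)\le j\gamma$ and $\epsilon\le\zeta/(5lj)$, then $w$ is $(\epsilon,\gamma)$-stable.*

In the two theorems, the weight matrices are taken to be nonzero so that the right-hand sides are defined.

### 3.1 Bounds for GCNs

**Theorem 3.2 (GCN Generalization Bound).** *With probability at least $1-\delta$, for all GCN weights $w$ and all $\gamma>0$,*
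$$L_{\mathcal D,0}(f_w)\le L_{S,\gamma}(f_w)+\sqrt{\frac{50^2B^2l^2h\,\Phi(w)}{\gamma^2m}+\frac{\log(1/\delta)}{2m}},$$
*where*
$$\Phi(w)=\prod_{i=1}^l\|W_i\|_2^2\ \sum_{i=1}^l\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$

The proof rescales each layer to spectral norm one and applies Lemma 2.2 with $j=\lceil R(w)/\gamma\rceil$.

### 3.2 Bounds for MPGNNs

An MPGNN cannot in general be rescaled. We use instead the statistic $\beta$ of Liao et al., with two free constants so that one statement covers both of their cases.

**Theorem 3.3 (MPGNN Generalization Bound).** *Fix $\gamma>0$, $B_0>0$ and $q\ge2$. With probability at least $1-\delta$, for all MPGNN weights $w$,*
$$L_{\mathcal D,0}(f_w)\le L_{S,\gamma}(f_w)+\sqrt{\frac{70^2B_0^2\,\beta^{2q+2}\,l^2h\,|w|_2^2}{\gamma^2m}+\frac{\log(1/\delta)}{2m}},$$
*where $\beta=\max\big(\zeta^{-1},(R(w)/B_0)^{1/q}\big)$.*

The choice $(B_0,q)=(B,l)$ gives $\beta=\max(\zeta^{-1},(\lambda\xi)^{1/l})$, as in their Theorem 3.4.

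For their critical case $d\mathcal C=1$, take $(B_0,q)=(Bl,2)$. In that case $\xi=(l-1)C_\phi$, so $\beta\le\max(\zeta^{-1},\sqrt{\lambda C_\phi})$. The two conclusions hold together if $\delta$ is replaced by $\delta/2$ in each.

### 3.3 Comparison with Other Bounds

#### 3.3.1 Comparison with Existing GNN Bounds

The table lists the complexity term that is divided by $\gamma^2m$ under the square root, up to absolute constants. In its second row, $\beta=\max(\zeta^{-1},(\lambda\xi)^{1/l})$.

| Model | Liao et al. (2021) | This paper |
|---|---|---|
| GCN | $B^2d^{l-1}l^2h\log(lh)\,\Phi(w)$ | $B^2l^2h\,\Phi(w)$ |
| MPGNN, $d\mathcal C\ne1$ | $B^2\beta^{2l+2}l^2h\log(lh)\lvert w\rvert_2^2$ | $B^2\beta^{2l+2}l^2h\lvert w\rvert_2^2$ |
| MPGNN, $d\mathcal C=1$ | $B^2\max(\zeta^{-6},\lambda^3C_\phi^3)(l+1)^4h\log(lh)\lvert w\rvert_2^2$ | $B^2\max(\zeta^{-6},\lambda^3C_\phi^3)\,l^4h\lvert w\rvert_2^2$ |

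Since $d\ge1$ and $\log(lh)\ge\log2$, our results imply their Theorems 3.2 and 3.4.

One convention needs comment. Those theorems print the confidence term, of order $\log(ml/\delta)$, over $\gamma^2m$, while the PAC-Bayes lemma from which they are derived gives it over $m$. We obtain the latter form for every $\gamma$. The printed form follows with an absolute constant for $\gamma\le1$, and with a constant depending on $\gamma$ otherwise. Appendix A.5 shows that no proof can remove this dependence.

Sun & Lin (2024) simplified the perturbation analysis by measuring node states in Frobenius norm, which also removes $d^{l-1}$ from the GCN bound. We take this choice of norm from them. Their statistical argument still uses the PAC-Bayes theorem and its derandomization, and it keeps the factor $\log(lh)$. Here Appendix A.1 replaces the PAC-Bayes theorem, the conditioned posterior, the Gaussian KL computation and the random matrix tail bound. The integer $j$ replaces the grid of prior variances and needs no upper cutoff.

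Other refinements use more machinery. Ju et al. (2023) work with Hessians and assume smooth activations and losses. Yi (2026) and Liang et al. (2026) state bounds in which the number of classes replaces the width. They use Jacobians, optimized anisotropic posteriors and the Hanson–Wright inequality. We neither use nor recover those statements.

#### 3.3.2 Connections with Compression and Covering Bounds

The closest earlier argument is that of Arora et al. (2018, Section 2.2) for fully connected ReLU networks. They truncate the singular value decomposition of each layer, round the low-rank factors and count parameters. They also note that approximation on the whole input domain transfers the bound to the uncompressed network. The plan of approximating in spectral norm and then counting is theirs.

Their result is stated in $\tilde{\mathcal O}$ form, which leaves the cost of rounding implicit. Lemma 2.1 performs the rank reduction and the rounding in one step and loses no logarithm. Sequences of variable length then make the bound uniform over all weights.

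The other tools are also classical.

- The decrement in Lemma 2.1 is that of matching pursuit (Mallat & Zhang, 1993) and the weak regularity lemma (Frieze & Kannan, 1999).
- The covering estimate it implies is known from the dual Sudakov inequality and from the entropy numbers of Schatten embeddings (Hinrichs et al., 2017).
- Lemma 2.2 is an Occam bound (Blumer et al., 1987) combined with the usual half-margin comparison (Bartlett, 1998).
- Relative spectral perturbations and layer rescaling come from Neyshabur et al. (2018).

Our contribution is to combine these into a short and complete proof of both GNN theorems.

## 4 Discussion

The bounds of Liao et al. follow from spectral stability and counting. The factor $h$ is the cost of naming two directions, and $|w|_2^2/\epsilon^2$ bounds the number of pairs needed, up to a constant. The graph enters only through the spectral norm of its aggregation matrix.

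The bounds remain worst-case and can grow exponentially with depth, so we make no claim that they are numerically informative. It would be interesting to know whether an equally short argument can exploit stability that holds only on most inputs.

## A Appendix

### A.1 Counting Results

**Proof of Lemma 2.1.** Let $N_k$ be a maximal set of unit vectors in $\mathbb R^k$ with pairwise distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|N_k|\le3^k$. By maximality, each unit vector $x$ is within distance $1$ of some $u\in N_k$, which means $u^\top x\ge1/2$. Hence
$$\max_{u\in N_k}u^\top x\ge|x|_2/2\qquad\text{for all }x\in\mathbb R^k. \tag{1}$$

For the shape $k\times k'$, take $\mathcal E=\{uv^\top:u\in N_k,\ v\in N_{k'}\}$, so that $|\mathcal E|\le9^h$.

Suppose $\|V\|_2>\epsilon$, and choose a unit vector $x$ with $|V^\top x|_2>\epsilon$. By (1), some $v\in N_{k'}$ has $|Vv|_2\ge x^\top Vv>\epsilon/2$. By (1) again, some $u\in N_k$ has $u^\top Vv>\epsilon/4$. Therefore
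$$\Big\|V-\frac\epsilon4uv^\top\Big\|_F^2=\|V\|_F^2-\frac\epsilon2u^\top Vv+\frac{\epsilon^2}{16}<\|V\|_F^2-\frac{\epsilon^2}{16}.$$
Start from $V=W$ and repeat this subtraction while $\|V\|_2>\epsilon$. Since $\|V\|_F^2$ stays nonnegative, the process stops after at most $16\|W\|_F^2/\epsilon^2$ steps. ∎

**Proof of Lemma 2.2.** Fix a set $\mathcal E_i$ from Lemma 2.1 for the shape of each $W_i$. A *code* $c$ consists of an integer $j\ge1$ and, for each $i\le p$, a finite sequence in $\mathcal E_i$. It defines weights $w_c$ whose $i$-th matrix is $\epsilon_j/4$ times the sum of the $i$-th sequence.

If the sequences have total length $T$, put $\pi(c)=2^{-j-p}(2\cdot9^h)^{-T}$. Each $\mathcal E_i$ gives at most $9^{ht}$ sequences of length $t$, so
$$\sum_c\pi(c)\le\sum_{j\ge1}2^{-j}\Big(\sum_{t\ge0}2^{-1-t}\Big)^p=1 .$$
Also $\log(1/\pi(c))\le3hT+p+j$, because $\log18<3$. Apply Hoeffding's inequality to each code with $\alpha=\delta\pi(c)$. With probability at least $1-\delta$, every code satisfies
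$$L_{\mathcal D,\gamma_j/2}(f_{w_c})\le L_{S,\gamma_j/2}(f_{w_c})+\sqrt{\frac{3hT+p+j+\log(1/\delta)}{2m}} . \tag{2}$$

Now let $w$ be $(\epsilon_j,\gamma_j)$-stable. Lemma 2.1 gives a code $c$ with index $j$ and $T\le16|w|_2^2/\epsilon_j^2$, whose matrices are within $\epsilon_j$ of those of $w$ in spectral norm. By stability, each output coordinate moves by at most $\gamma_j/4$, so $|M_w(z)-M_{w_c}(z)|\le\gamma_j/2$ for every $z$. Thus
$$L_{\mathcal D,0}(f_w)\le L_{\mathcal D,\gamma_j/2}(f_{w_c}),\qquad L_{S,\gamma_j/2}(f_{w_c})\le L_{S,\gamma_j}(f_w).$$
Combining these with (2) proves the lemma. ∎

### A.2 Perturbation Results

**Proof of Lemma 3.1.** The eigenvalues of a nonnegative matrix are bounded in modulus by its largest row sum. The matrices $A$ and $\tilde L$ are symmetric, and $\tilde L$ is similar to the row-stochastic matrix $D^{-1}(I+A)$. Hence $\|A\|_2\le d$ and $\|\tilde L\|_2\le1$.

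Fix an input, a number $\eta\ge0$, and weights $w'$ with $\|W_i'-W_i\|_2\le\eta\|W_i\|_2$ for all $i$. If $Z$ is a matrix computed by the network under $w$, let $Z'$ be its value under $w'$. Say that $Z$ has *type* $(a,k)$ if
$$\|Z\|_F\le a,\qquad\|Z'-Z\|_F\le\big((1+\eta)^k-1\big)a .$$
The input $X$ has type $(\sqrt nB,0)$. Types obey three rules.

- A fixed map that sends $0$ to $0$ and is $C$-Lipschitz in Frobenius norm turns type $(a,k)$ into $(Ca,k)$. This covers the row-wise nonlinearities and left multiplication by $A$ or $\tilde L$.
- A sum of matrices of types $(a,k)$ and $(b,k')$ has type $(a+b,\max(k,k'))$.
- Right multiplication by $W_i$ turns type $(a,k)$ into $(a\|W_i\|_2,k+1)$.

The first two rules are immediate. For the third, $Z'W_i'-ZW_i=(Z'-Z)W_i'+Z(W_i'-W_i)$ has Frobenius norm at most
$$\Big[\big((1+\eta)^k-1\big)(1+\eta)+\eta\Big]a\|W_i\|_2=\big((1+\eta)^{k+1}-1\big)a\|W_i\|_2 .$$

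By these rules, $H_k$ has type $(a_k,k)$, where
$$\begin{aligned}
\text{GCN:}\quad&a_0=\sqrt nB,&&a_k=\|W_k\|_2\,a_{k-1};\\
\text{MPGNN:}\quad&a_0=0,&&a_k=\sqrt nB\,C_\phi\|W_1\|_2+d\mathcal C\,a_{k-1}.
\end{aligned}$$
The averaging map $H\mapsto\frac1n\mathbf 1_nH$ is $n^{-1/2}$-Lipschitz. So in both models the output has type $(R(w),l)$.

In particular, every margin is at most $2R(w)$, which proves part 1. For part 2, take $\eta=1/(5lj)$, so that $\epsilon\le\eta\|W_i\|_2$ for all $i$. Since $e^x\le1/(1-x)$ for $x<1$, the output moves by at most
$$\big(e^{1/(5j)}-1\big)R(w)\le\frac{j\gamma}{5j-1}\le\frac\gamma4 .\qquad∎$$

### A.3 GCN Results

**Proof of Theorem 3.2.** Work on the event of Lemma 2.2 with $\gamma_j=B/j$ and $\epsilon_j=1/(5lj)$. Given $w$ and $\gamma$, put $r=R(w)/\gamma$. If $r\le1/2$, the claim follows from Lemma 3.1(1). Otherwise $j=\lceil r\rceil$ satisfies $r\le j\le2r$.

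Let $\bar w$ have matrices $W_i/\|W_i\|_2$. These have spectral norm one, and $R(\bar w)=B=j\gamma_j$. So $\bar w$ is $(\epsilon_j,\gamma_j)$-stable by Lemma 3.1(2).

Homogeneity of ReLU gives $f_w=(r\gamma/B)f_{\bar w}$. Since $(r\gamma/B)\gamma_j\le\gamma$,
$$L_{\mathcal D,0}(f_w)=L_{\mathcal D,0}(f_{\bar w}),\qquad L_{S,\gamma_j}(f_{\bar w})\le L_{S,\gamma}(f_w).$$
Finally, $p+j=l+j\le l^2j^2$ and $|\bar w|_2\ge1$, so
$$\frac{48h|\bar w|_2^2}{\epsilon_j^2}+p+j\le1201\,hl^2j^2|\bar w|_2^2\le2\cdot50^2\,hl^2r^2|\bar w|_2^2 .$$
As $r^2|\bar w|_2^2=B^2\Phi(w)/\gamma^2$, Lemma 2.2 applied to $\bar w$ gives the claim. ∎

### A.4 MPGNN Results

**Proof of Theorem 3.3.** Put $\beta_j=(j\gamma/B_0)^{1/q}$. Work on the event of Lemma 2.2 with $\gamma_j=\gamma$ and $\epsilon_j=1/(5lj\beta_j)$.

Given $w$, put $r=B_0\beta^q/\gamma$, so that $R(w)\le r\gamma$. If $r\le1/2$, the claim follows from Lemma 3.1(1). Otherwise $j=\lceil r\rceil$ satisfies $r\le j\le2r$. Since $\beta_j=\beta\,(j/r)^{1/q}$ and $q\ge2$,
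$$\zeta^{-1}\le\beta\le\beta_j\le\sqrt2\,\beta .$$
Thus $R(w)\le j\gamma$ and $\epsilon_j\le\zeta/(5lj)$, so $w$ is $(\epsilon_j,\gamma)$-stable by Lemma 3.1(2).

Finally, $p+j=3+j\le l^2j^2$ and $\beta_j|w|_2\ge\beta_j\zeta\ge1$, so
$$\frac{48h|w|_2^2}{\epsilon_j^2}+p+j\le1201\,hl^2j^2\beta_j^2|w|_2^2\le2\cdot70^2\,hl^2r^2\beta^2|w|_2^2 .$$
As $r\beta=B_0\beta^{q+1}/\gamma$, Lemma 2.2 gives the claim. ∎

### A.5 Bound Comparison

This example is not used in the proofs. It shows that the confidence term cannot be divided by $\gamma^2$ with a constant independent of $\gamma$.

Take $l=h=K=2$, $d=1$ and $B=\gamma$. Let the input always be the one-node graph with feature $(\gamma,0)$, and let the label be uniform on $\{1,2\}$. Set every weight matrix to $2I$ and every nonlinearity to ReLU. Both models output $(4\gamma,0)$, so $L_{\mathcal D,0}(f_w)=1/2$.

With probability $2^{-m}$, all training labels equal $1$, and then $L_{S,\gamma}(f_w)=0$. Now take $\delta=2^{-m-1}$ and $\gamma=m$. The complexity terms of Section 3.3.1 are constant multiples of $\gamma^2$. A bound with confidence term $\log(ml/\delta)/(\gamma^2m)$ and an absolute constant would therefore give $1/2\le\mathcal O(m^{-1/2})$, which is false for large $m$.
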